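# Coalition-Proof Incentive Schemes for Participatory Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study participatory sensing when one owner may control several sensors without the center knowing which ones. The Logarithmic Peer Truth Serum makes honesty optimal for a single sensor in an infinite network, but an owner of two sensors can profit from lying. We design a mechanism that asks each sensor for one measurement, knows no prior, and makes bounded, non-negative payments. In a sufficiently large finite network, honest reporting is strictly optimal for coalitions of bounded size that pool their measurements and payments and hold at most $c$ sensors per neighborhood.

The guarantee covers every belief under which different collections of $c$ measurements lead to different posteriors and measurement probabilities are bounded away from zero. The last condition cannot be dropped, since under a Dirichlet belief no finite mechanism deters both single sensors and pairs. For infinite neighborhoods, we give a closed-form payment from which no finite coalition can profit, without either condition.

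**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**Keywords:** Mechanism Design; Peer Prediction; Collusion

## 1. INTRODUCTION

A center that wants to map air pollution can buy measurements from privately owned sensors. It cannot check what it buys, so it has to reward each report by comparing it with other reports.

Radanovic and Faltings [14] proposed the *Logarithmic Peer Truth Serum* (logarithmic PTS) for this task. It pays the logarithm of the ratio between the local and global frequencies of the reported value. Their main result, Theorem 1 of [14], states that honesty is a strict Bayes-Nash equilibrium with positive expected payoff, in the limit of infinitely many peers and reference sensors.

That theorem treats each sensor as a separate agent. In practice, a household or a taxi company may own several sensors. Such an owner sees all of her measurements before reporting, and cares only about her total payment. She can also use one device and submit its reading under several identities.

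We strengthen the theorem from single sensors to such coalitions. Our mechanism, the *Coalition-Proof Peer Truth Serum*, has a parameter $c$ that bounds the number of coalition members in one neighborhood. It knows neither the beliefs nor the ownership. We assume stochastic relevance for collections of $c$ measurements and, when $c\ge2$, an unknown positive lower bound on measurement probabilities. For every such belief:

- In all sufficiently large finite networks, a coalition of bounded size strictly loses from every lie, whatever it has measured. Honest sensors expect a positive payment.
- If there are finitely many global states, the coalition may contain a small constant fraction of the whole network.
- As the number of neighborhoods grows, the payoff from a common uninformed strategy tends to zero, and a common misreporting rule does not beat honesty ex ante.

We assume no genericity or rank condition, and there may be infinitely many local states.

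We also examine beliefs without the lower bound. Dirichlet beliefs defeat every finite mechanism, and for binary measurements and pairs they are the only non-degenerate exceptions. With infinite neighborhoods, which is the regime of [14], a second mechanism achieves the conclusion of the original theorem and also prevents every finite coalition from gaining.

## 2. RELATED WORK

The peer prediction method [11] needs the prior, while the Bayesian Truth Serum [13] and its finite versions, such as [17], ask for forecasts. Multi-task mechanisms [18, 9] collect several reports per agent, and their sample complexity is studied in [2]. Many of these mechanisms make honesty the best-paid equilibrium or strategy profile. In the profiles being compared, however, each agent acts on her own signals only.

The closest work is that of Jurca and Faltings [8, Section 4.5], who consider one agent controlling several identities. For binary signals and a known prior, they write the design problem for a given coalition size as a linear program. They also give explicit payments against a coalition of $N-1$ out of $N$ agents. Our constraints in Section 4 are theirs, extended to any number of values and imposed for all sizes up to $c$ at once. Theorem 3 shows that this joint system can be infeasible. Our main technical contribution is to prove it feasible, for large $N$, under every belief described above.

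Han et al. [7] determine how large a group must be to manipulate the mechanism of [11], when members share neither signals nor money. Guo [6] studies coalition-proof implementation with known correlated priors, and Safronov [16] does so with independent types.

We borrow several ideas. The duality between incentives and undetectable deviations is standard; see [15]. Testing an equation along the normals of a closed set is inspired by Bony [3]. Paying mutual information follows Kong and Schoenebeck [10]. The identity behind Theorem 3 comes from the Moran model [12]. The payment in Section 6.2 combines sequential expected-externality transfers [1, 16] with the exponential scoring rule [4].

## 3. PRELIMINARIES

Measurements take values in $\{1,\dots,n\}$, where $n\ge2$. Let $\Delta$ be the set of distributions on these values, and $\Delta^\circ$ the set of those with positive entries. A *histogram* is a vector $x$ of $n$ non-negative integers. We write $|x|=\sum_a x_a$ and $p^x=\prod_a p_a^{x_a}$. Products, ratios, roots and logarithms of vectors are taken entrywise. The unit vectors are $e_a$, and $\mathbf 1$ is the all-ones vector.

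We use the two-level model of [14], with its conditional independence assumptions holding jointly. The network has $M$ neighborhoods of $N>c$ sensors each.

- A global state $\Gamma$ determines a distribution $\mu_\Gamma$ on $\Delta^\circ$.
- Given $\Gamma$, each neighborhood independently draws a local state. We identify this state with its measurement distribution $p\sim\mu_\Gamma$.
- Given all states, each sensor independently draws one measurement from the $p$ of its neighborhood.

A *belief* specifies the law of $\Gamma$ and the family $\mu_\Gamma$. It does not depend on $N$ or $M$. Different owners may hold different beliefs, and each statement below refers to the belief of the owner in question.

A *coalition* observes the measurements of its members, chooses their reports, and maximizes their expected total payment. Sensors outside it are honest. The coalition *lies* if, in some neighborhood, its reports and its measurements have different histograms. Permuting readings within a neighborhood is thus not a lie. The coalition is *deterred* if, whatever it has measured, every lie is strictly worse than honesty.

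We use two conditions on a distribution $\mu$ on $\Delta^\circ$.

- It is *$c$-relevant* if $p^x/p^y$ is not $\mu$-almost surely constant for any distinct histograms $x,y$ of size $c$.
- It has a *noise floor* if its support is a compact subset of $\Delta^\circ$.

We call $\mu$ *regular* if it is $c$-relevant and, in case $c\ge2$, has a noise floor.

Relevance says that $x$ and $y$ give different posteriors. For $c=1$ it is the stochastic relevance of [14], and for $n=2$ it holds unless $\mu$ is a point mass. It is necessary when $\Gamma$ is constant, since equal posteriors give a coalition the same decision problem. A noise floor is automatic if there are finitely many local states.

As an example, let measurements be binary, and let the probability of *high* be $0.1$ or $0.5$ with equal chance. Suppose an owner measures one *high* and one *low* in the same neighborhood. Under the logarithmic PTS, in the limit considered in [14], reporting *high* twice gains her

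$$\tfrac{9}{34}\log\tfrac{7}{27}+\tfrac{25}{34}\log\tfrac73\approx0.27 .$$

## 4. PAYMENT TABLES

We first consider one neighborhood whose distribution is known. A *table* $f$ pays $f(a,h)$ to a sensor that reports $a$ when the $N$ reports have histogram $h$.

Let $P$ be a law on histograms of size $N$, identified with an exchangeable law on sequences. Write $P(x;z)$ for the probability that $|x|$ given sensors measure a given sequence with histogram $x$, while the others have histogram $z$. For distinct $x,y$ with $|x|=|y|\le c$, define

$$D_{x,y}(f,P)=\sum_z P(x;z)\sum_a\big[x_af(a,x+z)-y_af(a,y+z)\big].$$

This is the expected loss from reporting $y$ after measuring $x$, multiplied by the probability of the measured sequence. We call $P$ *feasible* if some table makes all these losses positive.

Let $P_N$ be the law generated by $\mu$. If $P_N$ is infeasible, some mixture of lies goes undetected by every table. In a large neighborhood, a table can concentrate on any point of the support of $\mu$ and probe it along any normal direction. We show that no mixture of lies survives all these tests.

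**THEOREM 1.** *If $\mu$ is regular, then $P_N$ is feasible for all sufficiently large $N$.*

The proof occupies the rest of this section. Let $S\subseteq\Delta$ be the support of $\mu$, and suppose that $P_N$ is infeasible for infinitely many $N$.

### 4.1 Undetectable Lies

Choose $g\in\mathbb R^n$ and a function $\psi$ on histograms of size $N-2$. Let every two sensors settle a bet. If they report $a$ and $b$, and the others have histogram $z$, the first receives $(g_a-g_b)\psi(z)$ from the second. Let $\mathcal F$ be the linear span of the resulting tables. Under any $f\in\mathcal F$, the $N$ payments sum to zero.

Let $U(y;r)$ be the expected total of a coalition that reports $y$ when the local state is $r$. Then

$$D_{x,y}=\int r^x\,[U(x;r)-U(y;r)]\,d\mu(r).$$

If $|y|=j<c$, each outsider expects $-U(y;r)/(N-j)$. Adding one honest outsider to the coalition therefore gives

$$\sum_b D_{x+e_b,\,y+e_b}=\Big(1-\frac1{N-j}\Big)D_{x,y}.$$

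Within $\mathcal F$, positive losses at size $c$ thus imply positive losses at all smaller sizes.

Gordan's theorem says that finitely many linear functionals either are all positive at some vector or have a vanishing convex combination. So for each infeasible $N$ there are probability weights $K_N$ on pairs $x\ne y$ of size $c$ such that

$$\sum_{x,y}K_N(x,y)\,D_{x,y}(f,P_N)=0\qquad\text{for all }f\in\mathcal F. \tag{1}$$

Pass to a subsequence along which $K_N\to K$, and define

$$R(p,t)=\sum K(x,y)\,p^x(t^y-t^x),\qquad d(p)=\sum K(x,y)\,p^x(y-x),$$

$$B(p)=\sum K(x,y)\,p^x(yy^\top-xx^\top).$$

Let $V$ be the span of the vectors $y-x$ with $K(x,y)>0$, and let $W=V^\perp$. Note that $\mathbf 1\in W$.

A vector $\eta$ is a *normal* at $p\in S$ if $\eta\cdot p=0$ and, for some $A\ge0$,

$$\eta\cdot(r-p)\le A\|r-p\|^2\qquad\text{for all }r\in S.$$

The normals at $p$ form a convex cone containing $0$.

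**LEMMA 1.** *If $\eta$ is a normal at $p\in S$, then $d(p)=0$, $B(p)\eta=0$, and $R(p,\mathbf 1+s\eta)=0$ for all real $s$.*

PROOF. Consider the table given by $g$ and $\psi$, and put $G(r)=\sum_z\binom{N-2}{z}r^z\psi(z)$. Every homogeneous polynomial of degree $N-2$ has this form. Bets inside a coalition cancel. Hence, for $|y|=c$ and $Z$ the histogram of $N-c-1$ draws from $r$,

$$
\begin{aligned}
U(y;r)&=(N-c)\sum_a y_a(g_a-g\cdot r)\,\mathbb E\,\psi(y-e_a+Z)\\
&=\frac{(N-c)!}{(N-2)!}\sum_a y_a(g_a-g\cdot r)\,\partial^{\,y-e_a}G(r).
\end{aligned}\tag{2}
$$

Write $\sigma=\sum_a r_a$ and

$$Q(r)=\sigma^2+2s\big[\sigma\,\eta\cdot r-(A+1)\|r-\sigma p\|^2\big].$$

For small $s>0$, the polynomial $Q$ is positive on $\Delta$ and has $p$ as its unique maximizer on $S$. Also $Q(p)=1$ and $\nabla Q(p)=2(\mathbf 1+s\eta)$.

Take $G=Q^k\sigma^{N-2-2k}$ with $k=\lfloor(N-2)/2\rfloor$. For $|w|=c-1$, uniformly on $\Delta$,

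$$\partial^wG=(2k)^{c-1}Q^k\Big[\Big(\frac{\nabla Q}{2Q}\Big)^w+O(1/k)\Big].$$

The probability measures proportional to $Q^k\,d\mu$ converge weakly to the point mass at $p$. Substituting (2) into (1), normalizing, and letting $N\to\infty$ gives

$$g\cdot\nabla_tR(p,\mathbf 1+s\eta)=0\qquad\text{whenever }g\cdot p=0. \tag{3}$$

The left side is a polynomial in $s$, so (3) holds for all real $s$.

Taking $g=\eta$ and using $R(p,\mathbf 1)=0$ proves the last claim. At $s=0$, equation (3) says that $d(p)$ is orthogonal to $p^\perp$. It is also orthogonal to $\mathbf 1\notin p^\perp$, so $d(p)=0$.

The Hessian of $R(p,\cdot)$ at $\mathbf 1$ is then $B(p)-\operatorname{diag}d(p)=B(p)$. Differentiating (3) at $s=0$ shows that $B(p)\eta$ is orthogonal to $p^\perp$. Since $\mathbf 1^\top B(p)=c\,d(p)^\top=0$, we get $B(p)\eta=0$. □

The next lemma turns zeros of $R$ into restrictions on the lies.

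**LEMMA 2.** *Let $m,p_1,\dots,p_l\in\Delta^\circ$ satisfy $R(p_i,m/p_i)=0$ for all $i$. If $\sum_i w_i\log(m/p_i)\in W$ for some weights $w_i>0$, then $\log(m/p_i)\in W$ for every $i$.*

PROOF. Put $u_i=(y-x)\cdot\log(m/p_i)$. Then $R(p_i,m/p_i)=\sum K(x,y)m^x(e^{u_i}-1)$, and $\sum_iw_iu_i=0$ whenever $K(x,y)>0$. Therefore

$$\sum_i w_i\sum_{x,y}K(x,y)\,m^x\,(e^{u_i}-1-u_i)=0.$$

All terms are non-negative, so $u_i=0$ whenever $K(x,y)>0$. □

### 4.2 Normals of the Support

In this subsection $\mu$ has a noise floor. Suppose a smooth function on the positive orthant attains its maximum over $S$ at $p$. By Taylor's theorem, its gradient at $p$ is then a normal, once we subtract the multiple of $\mathbf 1$ that makes it orthogonal to $p$.

For $p\in S$, the spaces $V/p=\{v/p:v\in V\}$ and $W$ are complementary, because $v\cdot(v/p)>0$ for $v\neq0$. Let $\pi_p$ be the projection onto $V/p$ along $W$. It is continuous in $p$.

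**LEMMA 3.** *If $p\in S$ and $B(p)\eta=0$, then $\pi_p\eta$ and $-\pi_p\eta$ are normals at $p$.*

PROOF. Write $B=B(p)=C+J+J^\top$, where

$$C=\sum K(x,y)p^x(y-x)(y-x)^\top,\qquad J=\sum K(x,y)p^x(y-x)x^\top.$$

Both $C$ and $J$ have range in $V$, and $\zeta^\top C\zeta=0$ only for $\zeta\in W$.

Define $H\zeta=(J^\top\zeta)/p$. This is the gradient at $p$ of the polynomial $\zeta\cdot d(r)$, which vanishes on $S$ by Lemma 1. Moreover $p\cdot H\zeta=c\,\zeta\cdot d(p)=0$. Thus $\pm H\zeta$ are normals, and $H\zeta\in\ker B$ by Lemma 1.

Let $E=\pi_p(\ker B)$. For $\eta\in\ker B$ we have $J^\top\eta=-(C+J)\eta\in V$, so

$$H\eta\in(V/p)\cap\ker B\subseteq E.$$

Since $H$ vanishes on $W$, we have $H\pi_p\eta=H\eta$. Hence $H$ maps $E$ into itself.

This map is injective. Indeed, if $\eta\in\ker B$ and $H\eta=0$, then $0=\eta^\top B\eta=\eta^\top C\eta$, so $\pi_p\eta=0$. It is therefore surjective, and every element of $E$ has the form $H\zeta$. □

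We call $S\cap(p+V)$ the *slice* through $p$.

**LEMMA 4.** *Let $\varphi$ be smooth on the positive orthant. If $p\in S$ maximizes $\varphi$ on its slice, then $\pm\pi_p\nabla\varphi(p)$ are normals at $p$.*

PROOF. Let $\Pi$ be the orthogonal projection onto $W$, and let $p_k$ maximize

$$\varphi(r)-\|r-p\|^2-k\|\Pi(r-p)\|^2$$

over $S$. Any limit point $r$ of the $p_k$ lies in the slice and satisfies $\varphi(r)-\|r-p\|^2\ge\varphi(p)$. Hence $p_k\to p$.

Up to a multiple of $\mathbf 1$, the gradient of this objective is a normal at $p_k$. The projection $\pi_{p_k}$ removes both that multiple and the gradient of the last term. Lemmas 1 and 3 therefore give

$$B(p_k)\,\pi_{p_k}\big(\nabla\varphi(p_k)-2(p_k-p)\big)=0.$$

In the limit, $B(p)\pi_p\nabla\varphi(p)=0$. Now apply Lemma 3. □

**LEMMA 5.** *Every slice is a single point. Consequently, $\pm v/p$ are normals at $p$ for all $p\in S$ and $v\in V$.*

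PROOF. Let $S'$ be the slice through $p$, and let $m$ minimize

$$h(m)=\max_{r\in S'}\ m\cdot\log(m/r)$$

over $\Delta\cap(p+V)$. Moving from the boundary of $\Delta$ towards $p$ changes $m\cdot\log m$ at rate $-\infty$, while the rest of $h$ is Lipschitz. So $m\in\Delta^\circ$.

By Danskin's theorem [5], the derivative of $h$ in a direction $v\in V$ is the largest value of $v\cdot\log(m/r)$ over the maximizers $r$. This derivative is non-negative for all $v\in V$. By separation, the convex hull of these vectors $\log(m/r)$ meets $W$. So there are maximizers $p_1,\dots,p_l$ and positive weights with $\sum_iw_i\log(m/p_i)\in W$.

Apply Lemma 4 at $p_i$ to $\varphi(r)=m\cdot\log(m/r)$. Its gradient is $-\mathbf 1-(m-p_i)/p_i$, and $m-p_i\in V$. Thus $m/p_i-\mathbf 1$ is a normal, and Lemma 1 gives $R(p_i,m/p_i)=0$.

By Lemma 2, $\log(m/p_i)\in W$. Then $(m-p_i)\cdot\log(m/p_i)=0$, which forces $p_i=m$. So $h(m)=0$, and positivity of the Kullback-Leibler divergence gives $S'=\{m\}$.

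The last claim is Lemma 4 with $\varphi(r)=v\cdot\log r$. □

### 4.3 Feasibility

PROOF OF THEOREM 1. Choose $v=y-x$ with $K(x,y)>0$, and put $\theta(r)=v\cdot\log r$. By $c$-relevance, $\theta$ is not constant on $S\cap\Delta^\circ$. For $p,p'\in\Delta^\circ$, write

$$\beta=\sum_a\sqrt{p_ap'_a}\le1,\qquad m=\sqrt{pp'}/\beta. \tag{4}$$

It suffices to find $p,p'$ such that

$$\theta(p)\ne\theta(p')\quad\text{and}\quad R(p,m/p)=R(p',m/p')=0. \tag{5}$$

Indeed, $\log(m/p)+\log(m/p')$ is a multiple of $\mathbf 1$. Lemma 2 then gives $\log(p/p')\in W$, so $\theta(p)=\theta(p')$, a contradiction.

If $c=1$, then $R(p,t)=t\cdot d(p)=0$ for all $p\in S$, and (5) is immediate.

If $c\ge2$, let $(p,p')$ maximize $L(\theta(p)-\theta(p'))-\beta$ over $S\times S$. For large $L$ the maximum is positive, so $\theta(p)>\theta(p')$. Taking the gradient in $p$ shows that

$$L\,v/p-\tfrac{\beta}{2}\,(m/p-\mathbf 1)$$

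is a normal at $p$. By Lemma 5 we may add $-Lv/p$, so $\mathbf 1-m/p$ is a normal. Lemma 1 with $s=-1$ gives $R(p,m/p)=0$. The same argument applies at $p'$, which proves (5). □

## 5. COALITION-PROOF PEER TRUTH SERUM

The center does not know $P$, but it sees one histogram from each neighborhood. It can compute a table from their empirical distribution, provided that a coalition cannot move this table much. We therefore select the table continuously.

For feasible $P$, maximize

$$\sum_{x,y}\log D_{x,y}(f,P)-\tfrac12\|f\|^2$$

over the tables with positive losses. The objective is strongly concave and tends to $-\infty$ at the boundary and at infinity. Its maximizer is thus unique, and it is smooth in $P$ by the implicit function theorem. Let $f_P$ be this maximizer scaled to Euclidean norm one, and put

$$\gamma(P)=\min_{x,y}D_{x,y}(f_P,P)\in(0,2c].$$

For infeasible $P$, put $f_P=0$ and $\gamma(P)=0$.

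Let $\bar f_P$ be the mean of a sensor's entry of $f_P$ under $P$. Let $I(P)$ be the mutual information, under $P$, between one sensor and its $N-1$ peers.

**Coalition-Proof Peer Truth Serum** proceeds as follows:

- Collect one report from each sensor.
- Compute the empirical distribution $\hat P$ of the $M$ neighborhood histograms.
- To a sensor that reports $a$ in a neighborhood with histogram $h$, pay $\tau_{\hat P}(a,h)$, where

$$\tau_P(a,h)=I(P)\Big[1+\frac{\gamma(P)}{8c}\big(f_P(a,h)-\bar f_P\big)\Big].$$

The bracket lies in $[1/2,3/2]$, so all payments lie in $[0,\frac32\log n]$.

### 5.1 Truthful Reporting

A lie has two effects. It changes which entries of the table are paid, and it changes the table itself. The first effect costs a fixed amount, while the second vanishes as the number of neighborhoods grows.

**THEOREM 2.** *Fix $c\ge1$ and a belief under which $\mu_\Gamma$ is regular with positive probability. There is $N_0$ such that the following holds for every $N\ge N_0$.*

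*(a) For every $k$ and all sufficiently large $M$, the mechanism deters every coalition with at most $k$ sensors in total and at most $c$ in each neighborhood. Under honest reporting, each sensor expects a strictly positive payment, whatever it has measured.*

*(b) Suppose that $\Gamma$ takes finitely many values and every $\mu_\Gamma$ is regular. Then there is $\varepsilon>0$, independent of $M$, such that (a) holds with $k=\varepsilon M$.*

PROOF. We first record three properties of $\tau$.

*Continuity.* The map $P\mapsto\tau_P$ is continuous on the open set of feasible laws. It is Lipschitz near each feasible law with full support. If $P_i$ tends to an infeasible $P$, then $\gamma(P_i)\to0$, since otherwise a limit point of the $f_{P_i}$ would show that $P$ is feasible. So the map is continuous everywhere.

*Losses.* Constant tables have zero losses, so

$$D_{x,y}(\tau_P,P)\ge\lambda(P):=\frac{I(P)\,\gamma(P)^2}{8c}\ge0.$$

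*Positivity.* If $P$ is feasible, distinct values $a,b$ give distinct conditional laws of the peers' measurements. Otherwise $D_{e_a,e_b}$ and $D_{e_b,e_a}$ could not both be positive. Hence $I(P)>0$ and $\lambda(P)>0$.

*(a)* Let $P_\Gamma$ be the law generated by $\mu_\Gamma$. By Theorem 1, there is $N_0$ such that, with positive probability, $P_\Gamma$ is feasible for all $N\ge N_0$. Fix such an $N$.

Suppose the coalition measures $x_i$ and reports $y_i$ in the $i$-th neighborhood that it occupies. Whatever it reports, $\hat P\to P_\Gamma$ almost surely as $M\to\infty$. Multiply its expected loss by the probability of its measurements. By bounded convergence, this product tends to

$$\mathbb E_\Gamma\sum_{i:\,x_i\ne y_i}D_{x_i,y_i}(\tau_{P_\Gamma},P_\Gamma)\prod_{j\ne i}\int p^{x_j}\,d\mu_\Gamma ,$$

which is positive for every lie.

By symmetry, the loss depends only on the list of pairs $(x_i,y_i)$. There are finitely many such lists, so one threshold on $M$ serves all coalitions. Finally, each payment is at least $I(\hat P)/2$, which tends to $I(P_\Gamma)/2$. This limit is positive with positive probability, also after conditioning on a measurement.

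*(b)* Increase $N_0$ so that every $P_\Gamma$ is feasible. Condition on $\Gamma$ and on the coalition's measurements, and write $P=P_\Gamma$. Choose $L$ and a small $\varepsilon<1/2$ so that each entry of $\tau$ is $L$-Lipschitz within $\ell_1$-distance $3\varepsilon$ of $P$.

Suppose the coalition lies in $r\ge1$ neighborhoods. Under the fixed table $\tau_P$, its expected loss is at least $r\lambda(P)$.

At least $(1-\varepsilon)M$ neighborhoods contain no member. By Hoeffding's inequality, their empirical law is within $\varepsilon$ of $P$, except with probability $e^{-\Omega(M)}$. Outside this exceptional event, the honest and falsified values of $\hat P$ are within $3\varepsilon$ of $P$ and within $2r/M$ of each other.

Replacing the falsified $\hat P$ by the honest one changes the coalition's total by at most $\varepsilon M\cdot2Lr/M$. After this replacement, only the $r$ falsified neighborhoods contribute to the loss. Replacing $\hat P$ by $P$ changes their contribution by at most $2cr\cdot3\varepsilon L$. All totals are $O(M)$, so the expected loss is at least

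$$r\big(\lambda(P)-(6c+2)\varepsilon L\big)-O(M)\,e^{-\Omega(M)}.$$

This is positive for small $\varepsilon$ and large $M$, simultaneously for the finitely many values of $\Gamma$. □

For $c=k=1$, part (a) gives the conclusion of Theorem 1 of [14] in a finite network, assuming only stochastic relevance. For larger $c$, it also covers an owner who operates some devices and invents the readings of the others.

### 5.2 Heuristic Reporting and Misreporting

When all sensors follow one common rule, the centered term in $\tau$ averages to zero. Only the information carried by the reports is paid for.

**PROPOSITION 1.** *Take a belief and $N$ as in Theorem 2, and let $M\to\infty$. If all sensors draw their reports independently from one fixed distribution, the expected payment tends to zero. If all apply a function $\rho$ to their measurements, the limiting ex-ante payment is at most that of honesty, with equality exactly when $\rho$ is a bijection.*

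PROOF. Let $P'_\Gamma$ be the law of a neighborhood's reports given $\Gamma$. Since $\tau_P$ has mean $I(P)$ under $P$, the expected payment tends to $\mathbb E\,I(P'_\Gamma)$. This is zero for independent reports.

A bijection preserves mutual information, and applying any $\rho$ to the peers cannot increase it. If $\rho$ merges two values and $P_\Gamma$ is feasible, it merges two distinct conditional laws of the peers. By strict concavity of entropy, the information then strictly decreases. □

## 6. BELIEFS WITHOUT A NOISE FLOOR

### 6.1 Finite Neighborhoods

A Dirichlet distribution is concentrated on $\Delta^\circ$ and is $c$-relevant for every $c$. Under it, however, a genuine measurement is distributed as a mixture of an invented value and a copy of a peer's value. A mechanism that punishes invention must therefore reward copying.

**THEOREM 3.** *(a) Let $\Gamma$ be constant, let $\mu$ be a Dirichlet distribution, and let $N\ge2$. Consider any payment rule on the reports of a finite network, even one that knows $\mu$. If it deters every single sensor, then some pair strictly gains by submitting one measurement twice.*

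*(b) Let $n=c=2$. If $\mu$ is neither a point mass nor a Beta distribution, then $P_N$ is feasible for all sufficiently large $N$.*

PROOF. *(a)* Let $\alpha$ be the Dirichlet parameter, put $\alpha_0=\sum_a\alpha_a$, and fix a neighborhood. With all other sensors honest, let sensor $i$ expect:

- $u_i$ from honest reporting;
- $v_i$ from reporting an independent draw from $\alpha/\alpha_0$;
- $w_{ij}$ from reporting the measurement $X_j$ of its peer $j$.

Given all other measurements, $X_i$ equals $a$ with probability $(\alpha_a+\#\{j\ne i:X_j=a\})/(\alpha_0+N-1)$. Hence

$$(\alpha_0+N-1)\,u_i=\alpha_0v_i+\sum_{j\ne i}w_{ij}.$$

Summing over $i$ gives

$$\alpha_0\sum_i(u_i-v_i)=\sum_{i<j}(w_{ij}+w_{ji}-u_i-u_j).$$

The left side is positive, so some term on the right is positive. By exchangeability, the report profile has the same law whether $i$ and $j$ both report $X_i$ or both report $X_j$. Thus $w_{ij}+w_{ji}$ is the pair's total from copying.

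*(b)* Finite supports are covered by Theorem 1, so assume the support is infinite. Call the values $0$ and $1$, and let $p$ denote the probability of $1$. Suppose $P_N$ is infeasible for some $N\ge4$. Gordan's theorem gives probability weights $K$ on lies of sizes one and two whose weighted loss vanishes for every table.

First pay each sensor a function $\psi$ of its peers' histogram. Its expectation $F(p)$ can be any polynomial of degree at most $N-1$. Fixing one peer's report at $b$ changes the expectation to $F+(b-p)F'/(N-1)$. Single lies have no effect, so $\int qF'\,d\mu=0$, where

$$q(p)=\sum_{i,j=0}^2K_2(i,j)\,(j-i)\,p^i(1-p)^{2-i}.$$

Here $K_2(i,j)$ is the weight of a pair reporting $j$ ones after measuring $i$ ones. Taking $F'=q$ shows that $q\equiv0$. So the only pair weights that can be nonzero are $K_2(1,0)=K_2(1,2)=:\kappa$.

Next pay $\psi$ only for the report $1$. Let $u$ and $v$ be the weights of the single lies $0\to1$ and $1\to0$, and put $w=2\kappa/(N-1)$. Then

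$$\int\big[(u(1-p)-vp)F+w\,p(1-p)F'\big]\,d\mu=0. \tag{6}$$

If this happens for infinitely many $N$, normalize $u+v+w=1$ and pass to a limit. Equation (6) then holds for all polynomials $F$.

The choice $F=u(1-p)-vp$ excludes $w=0$, so we rescale to $w=1$. The choice $F=1$ shows that $u,v$ are both zero or both positive, and $F=p$ excludes the former. Finally, $F=p^j$ gives

$$(u+v+j)\int p^{j+1}d\mu=(u+j)\int p^j\,d\mu .$$

These are the moments of $\mathrm{Beta}(u,v)$, and moments determine a law on $[0,1]$. □

The proof of Theorem 2 uses regularity only through feasibility. It therefore also applies to the beliefs in part (b).

Part (a) further shows that $N_0$ must depend on the belief when $c\ge2$. The mean of a bounded random vector is a convex combination of finitely many of its values. So for each $N$, some finitely supported $\mu$ on $\Delta^\circ$ shares its moments up to degree $\max(N,2c)$ with a Dirichlet law. This $\mu$ is regular, because $\int(p^x-sp^y)^2d\mu>0$ for all $s$ and all distinct $x,y$ of size $c$. Yet its $P_N$ is infeasible.

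### 6.2 Infinite Neighborhoods

The obstruction disappears when each neighborhood has countably many sensors. A finite coalition then cannot change any limiting frequency. We arrange the payments so that its total telescopes into a single score of all its reports.

Match the neighborhoods in pairs. In one pair, let $p$ and $p'$ be the limiting frequencies of reports. Pay zero if these limits do not exist or have a zero entry. Otherwise, define $\beta$ and $m$ by (4), and let $\delta$ be the smallest entry of $p$ and $p'$.

Number the sensors of the two neighborhoods $1,2,\dots$. If sensor $i$ reports $a$, put $\ell_i=m_a/p_a$ or $\ell_i=m_a/p'_a$, according to its neighborhood. With $L_i=\ell_1\cdots\ell_i$ and $L_0=1$, pay sensor $i$

$$(1-\beta)\big[1+e^{-1/\delta}(L_{i-1}-L_i)\big]. \tag{7}$$

Since $L_i\le\delta^{-i}$, each sensor's payment is bounded. The bound depends on $i$, and payments can be negative.

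**THEOREM 4.** *With infinite neighborhoods and payments (7), no finite coalition gains by changing its reports, under any belief. If $\mu_\Gamma$ is $1$-relevant with positive probability, honesty is also a strict Bayes-Nash equilibrium with strictly positive expected payments.*

PROOF. Payments add over pairs of neighborhoods, so consider one pair. Almost surely, $p$ and $p'$ are the true local states. Put $\omega=(1-\beta)e^{-1/\delta}$.

Given the states and the coalition's measurements, the factors $\ell_i$ of outsiders are independent with mean one. The members' expected differences $L_{i-1}-L_i$ therefore sum to $1-\prod_i\ell_i$, where the product runs over members only.

Suppose the coalition measures $x,x'$ and reports $y,y'$ in the two neighborhoods. Let $\xi(\Gamma)$ be the probability of its measurements elsewhere, given $\Gamma$. Its expected loss, multiplied by the probability of all its measurements, is

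$$\mathbb E\big[\xi\,\omega\,m^{x+x'}(e^u-1)\big],\qquad u=\tfrac12(y-x-y'+x')\cdot\log(p'/p).$$

Exchanging $p$ and $p'$ preserves their law given $\Gamma$. It fixes $\omega$ and $m$, and it changes the sign of $u$. The expectation thus equals

$$\mathbb E\big[\xi\,\omega\,m^{x+x'}(\cosh u-1)\big]\ge0.$$

For a single sensor that reports $b$ in place of $a$, we have $u\ne0$ whenever $p_a/p_b\ne p'_a/p'_b$. Under $1$-relevance this event has positive probability, and $\omega>0$ on it. So the loss is strictly positive.

Finally, $e^{-1/\delta}/\delta\le1/e$. Given the states and its own measurement, an honest sensor thus expects at least $(1-\beta)(1-1/e)$, which is positive when $p\ne p'$. □

## 7. CONCLUSION

We have extended the incentive guarantee of the logarithmic PTS from single sensors to owners who pool measurements and payments. In large finite networks, the extension holds for every stochastically relevant belief with a noise floor, where relevance refers to collections of $c$ measurements. Dirichlet beliefs show that the floor cannot simply be removed. With infinite neighborhoods, no finite coalition can gain under any belief in the model.

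The finite mechanism uses whole reference neighborhoods, whereas the logarithmic PTS needs one report from each. Our proof also gives no explicit bound on the required network size, and the loss from a lie may be small compared with the range of payments. Bounding these quantities for concrete pollution models is the natural next step.
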